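# Bias of the Penalized Facelift in the Machine Learning Approximation of BSDEs with a Constraint on the Gains-Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized loss with which Kharroubi, Lim and Warin compute the facelift for BSDEs whose gains process is constrained to a ball. We first show that, for arbitrarily wide and perfectly trained networks, the resulting bias is downward and does not accumulate over the dates. For a penalty weight $\lambda$ in dimension $d$, its worst-case order is exactly $\lambda^{-1/d}$, with constants independent of $d$ and of the grid. We then show that this rate is caused by the terminal date. If the terminal condition satisfies the constraint and the diffusion matrix is $C^{1,1}$, the bias is at most $Ce^{C\sqrt d}/\lambda$. It vanishes for a weight of size $Ce^{C\sqrt d}$ if domination is built into the network. We end with an example in which the original loss does need a weight exponential in $\sqrt d$.

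## 1 Introduction

In this paper we determine the error that penalization introduces into the neural network resolution of a constrained BSDE. The object to be computed is the minimal solution of
$$
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dB_s+K_T-K_t,\qquad Z\in\sigma^\top(\cdot,X)\,\mathcal C,
$$
where $K$ is nondecreasing, $\mathcal C$ is a Euclidean ball and $dX_t=b(t,X_t)dt+\sigma(t,X_t)dB_t$ in $\mathbb R^d$. Existence goes back to [5, 16]. The constraint acts on $Y$ through the facelift, which replaces a function by its least majorant with gradient in $\mathcal C$; see [4, 3].

Kharroubi, Lim and Warin [13] apply the facelift at the dates of a grid and solve an unconstrained BSDE between the dates, using the method of [12]. They prove convergence when each facelift is obtained by minimizing over neural networks under hard constraints. Their computations use a different procedure. The facelift of $\varphi$ is sought as a minimizer of
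$$
\mathbb E\Big[|u-\varphi|(\xi)+\lambda\min_{p\in\mathcal C}\|Du(\xi)-p\|_1+\lambda(\varphi-u)^+(\xi)\Big],\tag{1.1}
$$
with $\xi$ uniform on a ball and $\lambda$ between $10$ and $4000$ [13, Section 5.1]. They point out that a small weight may leave the constraints unsatisfied, while a large one hampers gradient descent.

This raises a question which, to our knowledge, has not been addressed. How large must $\lambda$ be, in terms of the dimension and the number of dates, if the optimization is carried out perfectly? We answer it in two steps.

We first show that minimizers of (1.1) lie below the facelift. The upper bounds observed in [13] are therefore not a property of the loss. The total bias of the scheme is at most $C\lambda^{-1/d}$ on every grid, and this order is attained. Thus the scheme converges with no relation between the weight and the mesh, but accuracy $\tau$ requires a weight of order $(c/\tau)^d$ in the worst case.

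We then show that the dates before $T$ behave much better. Together they contribute at most $Ce^{C\sqrt d}/\lambda$, so the order in $\lambda$ no longer deteriorates with the dimension. The square root cannot be improved: in an example with $g=0$, the bias stays bounded away from zero as long as $\lambda\le e^{c\sqrt d}$. If the trial functions dominate $\varphi$ by construction, the remaining gradient penalty is exact at these dates as soon as $\lambda\ge Ce^{C\sqrt d}$.

The mechanism is as follows. The first and last terms of (1.1) form the loss of a quantile regression [14], which tolerates $u<\varphi$ on a fraction about $1/\lambda$ of the volume. Near a peak of $\varphi$, this is a ball of radius $\lambda^{-1/d}$. After one step of the BSDE, however, the Hessian is bounded in Frobenius norm wherever the constraint is active, however short the step. Its trace is then $O(\sqrt d)$, which limits the focusing of volume along the rays of the facelift.

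The closest results known to us concern other penalties. Tran, Schaeffer, Feldman and Osher [17] show that the $L^1$ penalty is exact for the classical obstacle problem once its weight exceeds $-\Delta\varphi$. Milne and Nachman [15] show that the one-sided quadratic gradient penalty of Wasserstein GANs is not exact and computes a congested transport cost. The recent error analyses [8, 11] treat deep schemes for reflected BSDEs, where the constraint bears on $Y$ and the equation itself is penalized or regularized.

Our proofs borrow three classical ideas. We compare a minimizer with its maximum or minimum with a barrier, as in [17]. The barriers are certified by vector fields modelled on the Monge–Kantorovich transport density [10, 6]. The Hessian bound comes from Bernstein's method, used for gradient constraints in [9], and is a semilinear form of the reverse Poincaré inequality [2, Section 4.7].

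Section 2 sets out the assumptions and the scheme. Section 3 studies a single penalized facelift, and Section 4 bounds the bias of the whole scheme. Section 5 gives the examples proving sharpness. The Hessian estimate is proved in the Appendix.

## 2 Constrained BSDEs and the penalized scheme

### 2.1 The discretely constrained BSDE

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|$ for the operator norm. The coefficients are measurable and satisfy the standing assumptions of [13], in which we specify the norms.

**(H$b,\sigma$)** The matrix $\sigma$ is invertible, $|b|+\|\sigma\|+\|\sigma^{-1}\|\le M_{b,\sigma}$, and
$$|b(t,x)-b(t,x')|+|\sigma(t,x)-\sigma(t,x')|\le L_{b,\sigma}|x-x'|.$$

**(H$f,g$)** The function $g$ is bounded by $M_g$ and $L_g$-Lipschitz. The function $f$ is continuous, $L_f$-Lipschitz in $(x,y,z)$, and $|f|\le M_f(1+|y|+|z|)$.

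The letters $C,c$ denote positive constants depending only on $T$ and on the constants in the assumptions in force. **They never depend on $d$, on the grid or on the penalty weights.**

Dividing $(Y,Z,K)$ by the radius of $\mathcal C$, we may assume that $\mathcal C$ is the closed unit ball. The facelift of a bounded function,
$$F[\varphi](x)=\sup_{y\in\mathbb R^d}\{\varphi(x+y)-|y|\},$$
is then its least $1$-Lipschitz majorant.

Fix a grid $\mathcal R=\{0=r_0<\dots<r_n=T\}$ and set $h_k=r_{k+1}-r_k$. For bounded continuous $\psi$, let $S_k\psi(x)$ be the value at $r_k$ of the unconstrained BSDE with driver $f$ and terminal condition $\psi(X^{r_k,x}_{r_{k+1}})$. The discretely constrained solution at the grid dates is
$$v_n=F[g],\qquad v_k=F[S_kv_{k+1}].$$
Let $v$ be the value function of the minimal solution. Along nested grids with vanishing mesh, $v_0\to v(0,\cdot)$ locally uniformly [13, Section 3.2].

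For a uniformly bounded sequence $(u^j)$ and a bounded continuous function $w$, we write
$$u^j\succeq w\ \text{ if }\ (w-u^j)^+\to0\text{ in }L^1_{\rm loc},\qquad u^j\preceq w\ \text{ if }\ (u^j-w)^+\to0\text{ in }L^1_{\rm loc}.$$
Both relations are stable under locally uniform limits of $w$. We put $M_k=(M_g+1)e^{M_f(T-r_k)}-1$.

**Lemma 2.1.** *(i) The operator $S_k$ is monotone, and $S_k(\psi-\varepsilon)\ge S_k\psi-e^{L_fh_k}\varepsilon$ for constants $\varepsilon\ge0$. If $|\psi|\le M_{k+1}$, then $|S_k\psi|\le M_k$. In particular $|v_k|\le M_k$.*

*(ii) If $\psi$ is Lipschitz, so is $S_k\psi$. If $\psi$ is $1$-Lipschitz, then $S_k\psi$ is $(1+Ch_k)$-Lipschitz.*

*(iii) If $u^j\succeq w$, then $(S_kw-S_ku^j)^+\to0$ locally uniformly. If $u^j\preceq w$, then $(S_ku^j-S_kw)^+\to0$ locally uniformly.*

*Proof.* Part (i) follows from the comparison theorem [7].

For (ii), let $\delta X,\delta Y$ be the differences of the solutions started from $x$ and $x'$. Itô's formula and Young's inequality give $\mathbb E|\delta X_s|^2\le e^{Ch_k}|x-x'|^2$ and
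$$\mathbb E|\delta Y_s|^2\le \operatorname{Lip}(\psi)^2\,\mathbb E|\delta X_{r_{k+1}}|^2+C\int_s^{r_{k+1}}\mathbb E\big[|\delta X_r|^2+|\delta Y_r|^2\big]dr.$$
Gronwall's lemma concludes.

For (iii), we have $S_ku^j\ge S_k(u^j\wedge w)$, and the $L^2$ stability of BSDEs [7] gives
$$|S_kw-S_k(u^j\wedge w)|^2(x)\le C\,\mathbb E\big[|(w-u^j)^+(X^{r_k,x}_{r_{k+1}})|^2\big].$$
The generator of $X$ can be written in divergence form with bounded coefficients, so its transition density has a Gaussian upper bound [1]. The right-hand side therefore tends to $0$ locally uniformly. The other case is symmetric. ∎

### 2.2 The penalized scheme

Let $\Phi(p)=\min_{p'\in\mathcal C}\|p-p'\|_1$. This function is convex and $\sqrt d$-Lipschitz, vanishes on $\mathcal C$, and satisfies $\Phi(p)\ge(|p|-1)^+$. For a ball $\Omega$ and weights $1\le\lambda<\infty$ and $\lambda\le\mu\le\infty$, set
$$J(u;\varphi,\Omega)=\int_\Omega\Big(|u-\varphi|+\lambda\Phi(Du)+\mu(\varphi-u)^+\Big)dx.$$
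For $\mu=\lambda$ this is (1.1), multiplied by the volume of $\Omega$. The value $\mu=\infty$ means that $u\ge\varphi$ is imposed on $\Omega$.

We wish to isolate the error due to the penalty from those due to the width of the network, the optimizer and the size of the sampling ball.

**Definition 2.1.** Let $(u^j)$ and $(\varphi^j)$ be uniformly bounded sequences of Lipschitz functions on $\mathbb R^d$, with no uniform bound on the Lipschitz constants. We say that $(u^j)$ is *trained on* $(\varphi^j)$ if there are balls $\Omega_j=B(0,N_j)$, with $N_j\to\infty$, such that
$$\gamma_j:=J(u^j;\varphi^j,\Omega_j)-\inf_{u\text{ Lipschitz}}J(u;\varphi^j,\Omega_j)\longrightarrow0.$$
A *trained scheme* is a family $(u^j_k)$ such that $(u^j_n)$ is trained on the constant sequence $g$, and $(u^j_k)$ is trained on $(S_ku^j_{k+1})$ for $k<n$. Its bias is
$$\operatorname{Bias}=\inf\{\varepsilon\ge0:\ u^j_k\succeq v_k-\varepsilon\ \text{ for }k=0,\dots,n\}.$$

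Trained schemes can be realized with neural networks. Take any class of Lipschitz networks that is dense in $C^1(\overline\Omega)$, as in the universal approximation theorem recalled in [13, Section 4.1]. For $\mu<\infty$, the loss is continuous on $W^{1,1}(\Omega)$, so its infimum over networks equals its infimum over Lipschitz functions. For $\mu=\infty$, one uses the trial functions $\varphi\vee NN$. In both cases, clipping at $\pm M_k$ does not increase the loss.

## 3 Penalized approximation of the facelift

Throughout this section, $(u^j)$ is trained on $(\varphi^j)$, and $\varphi$ is bounded and continuous.

### 3.1 Comparison with barriers

**Lemma 3.1.** *Let $w$ be bounded and $1$-Lipschitz. Let $q$ be a measurable vector field with $|q|\le\lambda$ and $q\cdot Dw=|q|$ a.e. For a finite $\nu\in(0,\mu]$, put*
$$\vartheta=\mathbf 1_{\{w\ge\varphi\}}-(1+\nu)\mathbf 1_{\{w<\varphi\}}.$$

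*(i) If $\varphi^j\succeq\varphi$ and $\operatorname{div}q\ge\vartheta+\frac12$ in distributions, then $u^j\succeq w$.*

*(ii) If $\nu=\mu$, $\varphi^j\preceq\varphi$ and $\operatorname{div}q\le\vartheta-\frac12$ in distributions, then $u^j\preceq w$.*

*Proof.* Let $s=1$ in case (i) and $s=-1$ in case (ii). Write $u=u^j$ and
$$\omega=(s(w-u))^+,\qquad \bar u=u+s\omega,\qquad E=(s(\varphi-\varphi^j))^+.$$
Thus $\bar u$ is $u\vee w$ or $u\wedge w$. Let $\ell(t)=t^++(1+\nu)t^-$.

*Step 1. Pointwise inequalities.* The number $\vartheta$ is a subgradient of $\ell$ at $w-\varphi$, so $\ell(\bar u-\varphi)-\ell(u-\varphi)\le s\vartheta\omega$. The map $t\mapsto\ell(\bar u-t)-\ell(u-t)$ is $(2+\nu)$-Lipschitz. It is nonincreasing if $s=1$ and nondecreasing if $s=-1$. Hence
$$\ell(\bar u-\varphi^j)-\ell(u-\varphi^j)\le s\vartheta\omega+(2+\nu)E.\tag{3.1}$$
Next, $\Phi(Dw)=0$ and $q\cdot(Du-Dw)\le|q|(|Du|-1)\le\lambda\Phi(Du)$. Therefore, almost everywhere,
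$$\lambda\Phi(D\bar u)-\lambda\Phi(Du)=-\lambda\Phi(Du)\mathbf 1_{\{\omega>0\}}\le s\,q\cdot D\omega.\tag{3.2}$$

*Step 2. A localized competitor.* Put $\kappa=1/(8\lambda\sqrt d)$, $\zeta(x)=(e^{-\kappa|x|}-e^{-\kappa N_j})^+$ and $\hat u=(1-\zeta)u+\zeta\bar u$. In case (i) we have $\hat u\ge u$, so replacing $\mu$ by $\nu$ cannot decrease $J(\hat u)-J(u)$. In case (ii), $\nu=\mu$. Since $D\hat u=(1-\zeta)Du+\zeta D\bar u+s\omega D\zeta$, convexity and (3.1)–(3.2) give
$$-\gamma_j\le J(\hat u)-J(u)\le\int\zeta\big(s\vartheta\omega+s\,q\cdot D\omega+(2+\nu)E\big)+\lambda\sqrt d\int\omega|D\zeta|.$$
We test the inequality $s\operatorname{div}q\ge s\vartheta+\frac12$ against the nonnegative, compactly supported Lipschitz function $\zeta\omega$. This yields
$$\int\zeta\,(s\vartheta\omega+s\,q\cdot D\omega)\le-\frac12\int\zeta\omega+\lambda\int\omega|D\zeta|.$$
As $|D\zeta|\le\kappa(\zeta+e^{-\kappa N_j})\mathbf 1_{\Omega_j}$, we obtain
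$$\frac14\int\zeta\omega\le\gamma_j+\frac14e^{-\kappa N_j}\int_{\Omega_j}\omega+(2+\nu)\int e^{-\kappa|x|}E.$$
The functions $\omega$ and $E$ are bounded uniformly in $j$, and $E\to0$ in $L^1_{\rm loc}$. The right-hand side thus tends to $0$, and $\omega\to0$ in $L^1_{\rm loc}$. ∎

We shall use the following radial fields three times. Given $0\le\rho_1<\rho_*<\rho_2$ and $p>0$, set
$$p'=p\,\frac{\rho_*^d-\rho_1^d}{\rho_2^d-\rho_*^d}.$$
Define $q(x)=-\beta(|x|)\,x/|x|$, where $\rho^{d-1}\beta(\rho)$ equals $p(\rho^d-\rho_1^d)/d$ on $[\rho_1,\rho_*]$, equals $p'(\rho_2^d-\rho^d)/d$ on $[\rho_*,\rho_2]$, and vanishes elsewhere. The field $q$ is Lipschitz, and
$$|q|\le\frac{p\rho_*}{d},\qquad\operatorname{div}q=-p\,\mathbf 1_{\{\rho_1<|x|<\rho_*\}}+p'\,\mathbf 1_{\{\rho_*<|x|<\rho_2\}}.\tag{3.3}$$

### 3.2 Bias of a single facelift

**Proposition 3.1.** *(i) If $(\varphi^j-\varphi)^+\to0$ locally uniformly, then $u^j\preceq F[\varphi]$.*

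*(ii) If $\varphi^j\succeq\varphi$ and $\varphi$ is $1$-Lipschitz, then $u^j\succeq\varphi$.*

*Proof.* (i) Replacing $u^j$ by $u^j\wedge F[\varphi^j]$ does not increase either penalty, and lowers the first term of the loss by $\int_{\Omega_j}(u^j-F[\varphi^j])^+$. This integral is therefore at most $\gamma_j$. The suprema defining $F[\varphi^j]$ can be restricted to a fixed ball of values of $y$. Hence $(F[\varphi^j]-F[\varphi])^+\to0$ locally uniformly, and (i) follows.

(ii) Apply Lemma 3.1(i) with $w=\varphi-\delta$ and $q=0$, and let $\delta\downarrow0$. ∎

The next two estimates are proportional to the amount $\eta$ by which the gradient constraint is violated. This is what prevents accumulation over the dates.

**Proposition 3.2.** *Suppose that $\varphi^j\succeq\varphi$ and that $\varphi$ is $(1+\eta)$-Lipschitz, with $\eta>0$. Let $R\ge1+\operatorname{osc}\varphi$, and suppose that $2R\lambda^{-1/d}\le1$. Then*
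$$u^j\succeq F[\varphi]-2R\,\eta\,\lambda^{-1/d}.$$

*Proof.* Put $\rho_*=2R\lambda^{-1/d}$. For $y\in\mathbb R^d$, consider the truncated cone
$$w_y(x)=\max\{\varphi(y)-\eta\rho_*-|x-y|,\ \inf\varphi-1\},$$
whose radius is $\rho_2=\varphi(y)-\eta\rho_*-\inf\varphi+1\le R$. We have $w_y<\varphi$ both for $|x-y|<\rho_*$ and for $|x-y|\ge\rho_2$.

If $\rho_2\le\rho_*$, take $q=0$. Otherwise take the field (3.3) centred at $y$, with $\rho_1=0$ and
$$p=\tfrac32\big((\rho_2/\rho_*)^d-1\big)\le\tfrac32\,2^{-d}\lambda\le\lambda.$$
Then $p'=\frac32$, $|q|\le\lambda$ and $q\cdot Dw_y=|q|$. In both cases Lemma 3.1(i) applies with $\nu=\lambda$, and gives $u^j\succeq w_y$.

On each compact set, $\sup_yw_y$ is a uniform limit of finite maxima of the $w_y$, because these functions are $1$-Lipschitz. Since $\sup_yw_y\ge F[\varphi]-\eta\rho_*$, the result follows. ∎

A lower bound on the Laplacian, needed only where the constraint is active, restores first order in the weight.

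**Proposition 3.3.** *Suppose that $\varphi^j\succeq\varphi$, where $\varphi$ is $C^2$ with bounded Hessian and is $(1+\eta)$-Lipschitz, with $\eta>0$. Suppose that, for some $K\ge1$,*
$$\Delta\varphi\ge-K\quad\text{on }\{|D\varphi|=1\}.$$
*Let $R\ge\operatorname{osc}\varphi$ and $A=2e^{KR}$. If $\lambda\ge A$, then*
$$u^j\succeq F[\varphi]-\frac{A\eta}{\mu}.$$

*Proof.* Let $W=F[\varphi]$, and let $O$ be the open set $\{W>\varphi\}$.

*Step 1. In $O$ we have $|DW|=1$ a.e. and $\Delta W\ge-K$ in distributions.* The function $W$ is a supremum of translates of $\varphi$ up to constants, so it is semiconvex. It is therefore twice differentiable a.e., and the singular part of its distributional Hessian is nonnegative.

Let $x\in O$ be a point of twice differentiability. The supremum defining $W(x)$ is attained at some $y\ne0$, and then $D\varphi(x+y)=y/|y|$. The function $\varphi(\cdot+y)-|y|$ touches $W$ from below at $x$. Hence $|DW(x)|=1$ and $\Delta W(x)\ge\Delta\varphi(x+y)\ge-K$.

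*Step 2. Construction of the field.* Fix a finite $\nu\in(0,\mu]$ and set
$$m=\frac{A\eta}{\nu},\qquad\alpha=\min\Big\{\frac{W-\varphi}{m},1\Big\},\qquad\beta=\frac3{2K}\big(e^{K(W-\inf\varphi)}-1\big),\qquad q=\alpha\beta\,DW.$$
Since $\inf\varphi\le W\le\sup\varphi$, we have $0\le\beta\le A$. Also $\alpha=0$ outside $O$. Thus $|q|\le\lambda$ and $q\cdot DW=|q|$. Almost everywhere in $O$,
$$DW\cdot D\beta=\frac32+K\beta,\qquad DW\cdot D\alpha=\frac{1-DW\cdot D\varphi}{m}\,\mathbf 1_{\{W-\varphi<m\}}\ge-\frac\eta m\mathbf 1_{\{W-\varphi<m\}}.$$

Let $\chi\ge0$ be smooth with compact support. For $\delta>0$, the Lipschitz function $(\alpha\beta\chi-\delta)^+$ has compact support in $O$. Testing Step 1 against it and letting $\delta\downarrow0$ gives $-\int DW\cdot D(\alpha\beta\chi)\ge-K\int\alpha\beta\chi$. It follows that
$$-\int q\cdot D\chi\ \ge\ \int\chi\,\big(DW\cdot D(\alpha\beta)-K\alpha\beta\big)\ \ge\ \int\chi\Big(\frac32\mathbf 1_{\{W-\varphi\ge m\}}-\nu\,\mathbf 1_{\{W-\varphi<m\}}\Big).$$
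Lemma 3.1(i), applied to $w=W-m$, gives $u^j\succeq W-A\eta/\nu$. It remains to take $\nu=\mu$, or to let $\nu\to\infty$ if $\mu=\infty$. ∎

## 4 Bias of the approximation scheme

### 4.1 General terminal conditions

**Theorem 4.1.** *Under (H$b,\sigma$) and (H$f,g$), every trained scheme on every grid satisfies $u^j_k\preceq v_k$ for all $k$, and*
$$\operatorname{Bias}\le C\lambda^{-1/d}.$$

*Proof. Step 1. Upper bound.* Proposition 3.1(i) gives $u^j_n\preceq v_n$. If $u^j_{k+1}\preceq v_{k+1}$, then Lemma 2.1(iii) and Proposition 3.1(i) give $u^j_k\preceq F[S_kv_{k+1}]=v_k$.

*Step 2. A crude lower bound.* Lemma 2.1(i), (iii) and Proposition 3.1(ii) show by backward induction that $u^j_k\succeq-M_k$. Hence
$$\operatorname{Bias}\le2M_0.\tag{4.1}$$
Put $R=2M_0+1$. If $2R\lambda^{-1/d}>1$, the theorem follows from (4.1). We assume the contrary.

*Step 3. Propagation of the error.* Proposition 3.2, with $\eta=L_g+1$, gives $u^j_n\succeq v_n-\varepsilon_n$, where $\varepsilon_n=C\lambda^{-1/d}$. Suppose that $u^j_{k+1}\succeq v_{k+1}-\varepsilon_{k+1}$. By Lemma 2.1(i) and (iii),
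$$S_ku^j_{k+1}\succeq S_kv_{k+1}-e^{L_fh_k}\varepsilon_{k+1}.\tag{4.2}$$
Since $v_{k+1}$ is $1$-Lipschitz, the right-hand side is $(1+Ch_k)$-Lipschitz. Its oscillation is at most $2M_0$. Proposition 3.2 therefore gives $u^j_k\succeq v_k-\varepsilon_k$, with
$$\varepsilon_k=e^{L_fh_k}\varepsilon_{k+1}+Ch_k\lambda^{-1/d}.$$
Thus $\varepsilon_k\le e^{L_fT}(\varepsilon_n+CT\lambda^{-1/d})$ for all $k$. ∎

Combined with the convergence result of [13] recalled in Section 2.1, this shows that the weight and the mesh may be chosen independently.

**Corollary 4.1.** *Let $(\mathcal R^i)$ be nested grids with vanishing mesh, and let $\lambda_i\to\infty$ at any speed. For each $i$, let $(u^{i,j}_k)$ be a trained scheme on $\mathcal R^i$ with weight $\lambda_i$. Then, for every compact set $Q$,*
$$\lim_{i\to\infty}\ \limsup_{j\to\infty}\int_Q|u^{i,j}_0(x)-v(0,x)|\,dx=0.$$

### 4.2 Terminal conditions satisfying the constraint

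We now suppose that $g$ is $1$-Lipschitz. This covers every case in which $F[g]$ is known in closed form, since replacing $g$ by $F[g]$ leaves the $v_k$ unchanged. We also need one more derivative of $a=\sigma\sigma^\top$.

**(H$a$)** For each $t$, the function $a(t,\cdot)$ is $C^{1,1}$, and $\big|\sum_{k,l}N_{kl}\,\partial_{kl}a(t,x)\big|\le L_a|N|$ for a.e. $x$ and every matrix $N$.

In fixed dimension, this only says that $a$ is uniformly $C^{1,1}$ in space. It holds with $L_a$ independent of $d$ when $\sigma$ depends only on time. It also does so when $\sigma=\operatorname{diag}(\sigma_i(t,x_i))$, with entries uniformly bounded in $C^{1,1}$.

**Theorem 4.2.** *Suppose that (H$b,\sigma$), (H$f,g$) and (H$a$) hold and that $g$ is $1$-Lipschitz. There is a number $\lambda_d=Ce^{C\sqrt d}$ such that every trained scheme with $\lambda\ge\lambda_d$, on every grid, satisfies*
$$\operatorname{Bias}\le\frac{\lambda_d}{\mu}.$$
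*In particular:*

*(i) for the loss (1.1), we have $\operatorname{Bias}\le Ce^{C\sqrt d}/\lambda$ for all $\lambda\ge1$;*

*(ii) for $\mu=\infty$ and $\lambda\ge\lambda_d$, the scheme is exact, that is, $u^j_k\to v_k$ in $L^1_{\rm loc}$ for all $k$.*

*Proof.* Proposition 3.1(ii) gives $u^j_n\succeq g=v_n$, so we may take $\varepsilon_n=0$. Suppose that $u^j_{k+1}\succeq v_{k+1}-\varepsilon_{k+1}$. Given $\delta>0$, let $\varphi_\delta$ be a mollification of $S_kv_{k+1}$ within uniform distance $\delta$ of it. By Proposition A.1 below,
$$|D\varphi_\delta|^2+c\,h_k|D^2\varphi_\delta|^2\le1+Ch_k.$$
Thus $\varphi_\delta$ is $(1+Ch_k)$-Lipschitz. At points where $|D\varphi_\delta|=1$, the factor $h_k$ cancels and we get
$$|\Delta\varphi_\delta|\le\sqrt d\,|D^2\varphi_\delta|\le C\sqrt d.$$
By (4.2), we may apply Proposition 3.3 to $\varphi_\delta-\delta-e^{L_fh_k}\varepsilon_{k+1}$, with $K=C\sqrt d$, $R=2M_0$ and $\eta=Ch_k$, provided that $\lambda\ge2e^{KR}$. Letting $\delta\downarrow0$, we find $u^j_k\succeq v_k-\varepsilon_k$ with
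$$\varepsilon_k=e^{L_fh_k}\varepsilon_{k+1}+Ch_k\,e^{KR}/\mu.$$
Summing over $k$ gives the main bound. For (i), the range $\lambda<\lambda_d$ is covered by (4.1). For (ii), we also use the upper bound of Theorem 4.1. ∎

**Remark 4.1.** The dimension disappears when the Laplacians of the data are bounded below. Take $b=0$, $\sigma=I$ and $f=f(t,x)$, and suppose that $\Delta g\ge-K$ and $\Delta f(t,\cdot)\ge-K$ in distributions. Such bounds are preserved by convolutions and by continuous suprema of translates. Hence $\Delta S_kv_{k+1}\ge-K(1+T)$. After mollification, Proposition 3.3 applies at every date, including $T$. The loss (1.1) then has bias at most $C_K/\lambda$ for any $L_g$, with $C_K$ independent of $d$ and of the grid.

## 5 Examples and sharpness

In this section $\mu=\lambda$, $T=1$, $b=0$ and $\sigma=I$. We denote the heat semigroup by $P_t$. The drivers depend only on $(t,x)$, so that
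$$S_k\psi=P_{h_k}\psi+\int_{r_k}^{r_{k+1}}P_{s-r_k}f(s,\cdot)\,ds.$$
In both examples the constants in the assumptions are independent of $d$.

### 5.1 The terminal date

Let $\Lambda$ be a maximal subset of $\mathbb R^d$ whose points are at mutual distance at least $1$. Take $f=0$ and $g=-2\operatorname{dist}(\cdot,\Lambda)$. By maximality, $|g|\le2$.

**Proposition 5.1.** *For every $d\ge1$, every $\lambda\ge1$ and every grid, each trained scheme satisfies*
$$u^j_k\preceq v_k-m\quad\text{for all }k,\qquad\text{where }\ m=\tfrac12(2\lambda+4)^{-1/d}\ge\tfrac1{12}\lambda^{-1/d}.$$

*Proof.* We have $F[g]=-\operatorname{dist}(\cdot,\Lambda)$. Since $P_t$ preserves Lipschitz constants, $v_k=P_{1-r_k}F[g]$. Let $w=F[g]-m$, so that $\{w<g\}=\{\operatorname{dist}(\cdot,\Lambda)<m\}$.

The balls $B(y,\frac12)$, $y\in\Lambda$, are disjoint, and on each of them $w=-|x-y|-m$. In each ball we use the field (3.3), with
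$$\rho_1=0,\qquad\rho_*=m,\qquad\rho_2=\tfrac12,\qquad p=\lambda+\tfrac32.$$
Then $p'=p/(2\lambda+3)=\frac12$. Moreover $m/d\le\frac14$, so $|q|\le\frac58\lambda$. Lemma 3.1(ii) gives $u^j_n\preceq v_n-m$.

The functions $v_k-m$ are $1$-Lipschitz and satisfy $S_k(v_{k+1}-m)=v_k-m$. Lemma 2.1(iii) and Proposition 3.1(i) carry the bound to all earlier dates. ∎

The order in Theorem 4.1 is therefore optimal, uniformly in $d$. For $d=10$ and $\lambda=4000$, the largest values used in [13], the bias in this example exceeds $0.2$.

### 5.2 The earlier dates

We now take $g=0$ and
$$f(t,x)=A\min\big\{(\sqrt{dt}-|x|)^+,\,4\big\},\qquad A=72.$$
The reward lies just inside the sphere near which $B_t$ concentrates. The unconstrained solution is $U(t,\cdot)=\int_t^1P_{s-t}f(s,\cdot)\,ds$, and $0\le U\le4A$. We make no attempt to optimize the constants.

**Proposition 5.2.** *Suppose that $2\lambda+4\le e^{\sqrt d/216}$ and that the grid has a date in $[\frac13,\frac23]$. Then every trained scheme satisfies $u^j_0\preceq U(0,\cdot)+1$, whereas $v_0(0)\ge U(0,0)+4$. In particular, $\operatorname{Bias}\ge3$.*

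*Proof.* Since $\lambda\ge1$, the assumption implies $\sqrt d\ge216\log6>4A$.

*Step 1. The constraint raises the value.* Let $r\in[\frac13,\frac23]$ be a grid date and put $\theta=24/\sqrt d\le1$. Keeping only the facelift at date $r$, and using in it the displacement $y=-\theta x$, we get
$$v_0(0)-U(0,0)\ge\mathbb E\big[U(r,(1-\theta)B_r)-U(r,B_r)-\theta|B_r|\big].$$
The last term has expectation at most $24$. Let $G$ be a standard Gaussian vector. Then
$$\mathbb E\big||G|-\sqrt d\big|\le\big(\mathbb E(|G|^2-d)^2/d\big)^{1/2}=\sqrt2.$$

For $s\in[r,1]$, the vector $B_s$ has the law of $\sqrt s\,G$, so $\mathbb Ef(s,B_s)\le A\sqrt2$. The vector $B_s-\theta B_r$ has the law of $\varsigma G$, with $\varsigma^2\le s-\theta r$. Hence $\sqrt d(\sqrt s-\varsigma)\ge\sqrt d\,\theta r/2\ge4$, and $\mathbb Ef(s,B_s-\theta B_r)\ge A(4-\sqrt2)$. Altogether,
$$v_0(0)-U(0,0)\ge\tfrac13A(4-2\sqrt2)-24>4.$$

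*Step 2. Radial barriers.* We identify radial functions with their profiles. Define $w_n=0$ and, for $k<n$,
$$\varphi_k=S_kw_{k+1},\qquad w_k(\rho)=\min_{y\ge0}\{\varphi_k(\rho+y)+y\}.$$
The heat semigroup preserves radially nonincreasing functions. By induction, $w_k$ and $\varphi_k$ are radially nonincreasing, $w_k$ is $1$-Lipschitz, $\varphi_k$ is $(1+Ah_k)$-Lipschitz, and
$$0\le w_k\le\varphi_k\le U(r_k,\cdot).$$

Consider a component of $\{w_k<\varphi_k\}\subset[0,\infty)$, with endpoints $\rho_1<\rho_2$. On it, $w_k(\rho)+\rho$ is constant. Consequently $\rho_2-\rho_1\le U(r_k,\rho_1)\le4A$ and $w_k(\rho_2)=\varphi_k(\rho_2)$, and
$$\varphi_k(\rho)-w_k(\rho)\le Ah_k(\rho_2-\rho)\qquad\text{for }\rho\in[\rho_1,\rho_2].\tag{5.1}$$
Call the component *long* if $\rho_2-\rho_1>1/A$, and in that case put $\rho_*=\rho_2-1/A$. By (5.1), the inequality $w_k+h_k<\varphi_k$ can hold only on the parts $[\rho_1,\rho_*)$ of the long components.

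If $|x|\ge2\sqrt d$ and $s\le1$, projection on the direction of $x$ and Chebyshev's inequality give $\mathbb P(|x+B_s|<\sqrt d)\le1/d$. Hence $U(r_k,x)\le4A/d\le1/A$ for such $x$. A long component therefore has $\rho_1<2\sqrt d$ and $\rho_2\le3\sqrt d$. In particular, there are finitely many.

*Step 3. The scheme stays below the barriers.* On each long component, we use the field (3.3) with $p=\lambda+\frac32$. We have
$$(\rho_2/\rho_*)^d\ge e^{d/(A\rho_2)}\ge e^{\sqrt d/216}\ge2\lambda+4,$$
so $p'\le\frac12$. Also $|q|\le3p/\sqrt d\le\lambda$. The sum of these fields satisfies the conditions of Lemma 3.1(ii) for the pair $(w_k+h_k,\varphi_k)$. These conditions are unchanged if one constant is added to both functions.

Now $u^j_n\preceq0$ by Proposition 3.1(i). If $u^j_{k+1}\preceq w_{k+1}+1-r_{k+1}$, then $S_ku^j_{k+1}\preceq\varphi_k+1-r_{k+1}$, and Lemma 3.1(ii) gives $u^j_k\preceq w_k+1-r_k$. Thus $u^j_0\preceq w_0+1\le U(0,\cdot)+1$. The bound on the bias follows from Step 1 and the continuity of $v_0$ and $U(0,\cdot)$. ∎

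**Remark 5.1.** For the loss (1.1), the weight that guarantees a given small accuracy is thus $\exp(\Theta(d))$ in the setting of Theorem 4.1 and $\exp(\Theta(\sqrt d))$ in that of Theorem 4.2. We do not know whether the first power of $\lambda$ in Theorem 4.2(i) is optimal in fixed dimension. Our results concern ball constraints, exact BSDE steps and global near-minimizers of the exact loss. They do not cover the errors due to finite samples or gradient descent, which the iterative refinement of [13, Section 5.1] addresses in part.

## A A second order estimate for semi-linear PDEs

**Proposition A.1.** *Suppose that (H$b,\sigma$), (H$f,g$) and (H$a$) hold. Let $\psi$ be bounded and $1$-Lipschitz. Let $\varphi$ be the convolution of $S_k\psi$ with a smooth, compactly supported probability density. Then*
$$|D\varphi|^2+c\,h_k|D^2\varphi|^2\le1+Ch_k.$$

*Proof.* Write $s=r_k$, $t=r_{k+1}$, $h=t-s$ and
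$$H(r,x,y,p)=b(r,x)\cdot p+f(r,x,y,\sigma(r,x)^\top p).$$
The assumptions give
$$a\ge\kappa I,\qquad|\partial_ea|\le C|e|,\qquad|H_x|\le C(1+|p|),\qquad|H_y|+|H_p|\le C,$$
where $\kappa=M_{b,\sigma}^{-2}$ and $e$ is any vector. These bounds, the growth bound on $H$ and (H$a$) are preserved by mollification.

In Steps 1 to 3 we suppose that $a$, $H$ and $\psi$ have been mollified. Let $\mathcal A=\partial_r+\frac12a:D^2$, and let $P_{r,r'}$ be the associated transition operators. By classical parabolic theory, the problem
$$\mathcal A\phi=-G,\qquad G(r,x)=H(r,x,\phi,D\phi),\qquad\phi(t,\cdot)=\psi$$
has a smooth solution with bounded derivatives. We have $|DG|\le C(1+|D\phi|+|D^2\phi|)$.

*Step 1. First derivatives.* Differentiating the equation gives $\mathcal A\partial_i\phi=-\frac12\partial_ia:D^2\phi-\partial_iG$. Hence
$$\mathcal A|D\phi|^2\ge\kappa|D^2\phi|^2-C|D\phi|\,(1+|D\phi|+|D^2\phi|)\ge\frac\kappa2|D^2\phi|^2-C(1+|D\phi|^2).$$
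Itô's formula and Gronwall's lemma give $|D\phi|\le C$ and, for a suitable constant $C_0$,
$$\frac\kappa2\int_s^tP_{s,r}|D^2\phi(r,\cdot)|^2(x)\,dr\le\delta(x):=1+C_0h-|D\phi(s,x)|^2.\tag{A.1}$$
In particular, $\delta\ge0$.

*Step 2. The linear equation.* Let $\chi$ be smooth with bounded derivatives, and let $z(r,\cdot)=P_{r,r'}\chi$ for $r\le r'$. As in Step 1,
$$\mathcal A|Dz|^2\ge\frac\kappa2|D^2z|^2-C|Dz|^2.$$
Differentiating twice and using (H$a$), we get
$$
\begin{aligned}
\mathcal A|D^2z|^2&\ge\kappa|D^3z|^2-2\sum_l\Big(\sum_iz_{il}\,\partial_ia\Big):D^2z_l-\Big(\sum_{i,l}z_{il}\,\partial_{il}a\Big):D^2z\\
&\ge\kappa|D^3z|^2-C|D^2z||D^3z|-L_a|D^2z|^2\ \ge\ -C|D^2z|^2.
\end{aligned}
$$
For small $c$, the function $\Gamma=|Dz|^2+c(r'-r)|D^2z|^2$ therefore satisfies $\mathcal A\Gamma\ge-C\Gamma$. It follows that
$$|DP_{r,r'}\chi|^2+c(r'-r)|D^2P_{r,r'}\chi|^2\le e^{C(r'-r)}P_{r,r'}|D\chi|^2.\tag{A.2}$$

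*Step 3. The nonlinear term.* Duhamel's formula reads
$$\phi(r,\cdot)=P_{r,t}\psi+\int_r^tP_{r,r'}G(r',\cdot)\,dr'.$$
By (A.2), the function $N(r)=\sup_x|D^2\phi(r,x)|$ satisfies
$$N(r)\le C(t-r)^{-1/2}+C\int_r^t(r'-r)^{-1/2}(1+N(r'))\,dr'.$$
Substituting this inequality into itself and applying Gronwall's lemma, we get
$$N(r)\le C(t-r)^{-1/2}.\tag{A.3}$$

Write $\phi(s,\cdot)=\phi^0+\phi^1$, with $\phi^0=P_{s,t}\psi$. By (A.2) and (A.3),
$$|D^2\phi^1|\le C\int_s^t(r-s)^{-1/2}(t-r)^{-1/2}dr\le C.$$
By (A.2), the Cauchy–Schwarz inequality and (A.1),
$$|D\phi^1|\le C\int_s^t\big(P_{s,r}|DG(r,\cdot)|^2\big)^{1/2}dr\le Ch+C\sqrt{h\delta}\le C(h+\delta).$$
We now apply (A.2) to $\psi$, for which $|D\psi|\le1$. Since $D\phi$ and $D\phi^0$ are bounded,
$$c\,h|D^2\phi^0|^2\le e^{Ch}-|D\phi^0|^2\le Ch+\delta+C|D\phi^1|\le C(h+\delta).$$
Thus $h|D^2\phi(s,\cdot)|^2\le C(h+\delta)$. By the definition of $\delta$, this is the announced inequality for $\phi(s,\cdot)$.

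*Step 4. Removal of the smoothing.* Let $\phi_\epsilon$ be the solution with mollified data $(a_\epsilon,H_\epsilon,\psi_\epsilon)$. These functions are uniformly bounded by the maximum principle. Apply Itô's formula to $\phi_\epsilon(r,X^{s,x}_r)$, where $X$ is the original diffusion. This process solves the BSDE defining $S_k\psi(x)$, with $\psi_\epsilon$ in place of $\psi$ and with an error in the driver equal, up to sign, to
$$\tfrac12(a-a_\epsilon):D^2\phi_\epsilon+(H-H_\epsilon)(\cdot,\phi_\epsilon,D\phi_\epsilon).$$
By (A.3), this error is dominated by a multiple of $(t-r)^{-1/2}$, and it tends to $0$ for a.e. $r$. Its time integral therefore tends to $0$ in $L^2$, and the stability of BSDEs gives $\phi_\epsilon(s,\cdot)\to S_k\psi$ pointwise.

The inequality of Step 3 is convex in $(D\phi,D^2\phi)$, so it also holds for the convolution of $\phi_\epsilon(s,\cdot)$ with the given density. These convolutions converge pointwise to $\varphi$ together with their derivatives, which completes the proof. ∎
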